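# Identification and Estimation of Individual Coefficients in a Dyadic Link Formation Model: A Short Proof by Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

When two agents link with a probability that is an unknown increasing function of the sum of their fixed effects, the network reveals those effects at most up to location and scale. The main theorem of Stephan (2024) states that nothing else is lost. I prove it in a few lines: if a rival model departed from an affine transformation of the truth at one point, it would depart twice as far at another. The proof uses no derivative and no induction. Since it tolerates error, it also gives a short route to the conclusion that not knowing the error distribution is asymptotically costless. I prove this second result for an explicit estimator, different from Stephan's kernel estimator, under added regularity conditions.

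## 1 Introduction

Network data often record who is linked to whom and nothing else. One can still ask how popular each agent is, and would like the answer not to depend on a guess about the error distribution. Stephan (2024) studies this question when agents $i$ and $j$ link with probability $F(\eta_i+\eta_j)$ and $F$ is unknown.

That paper's main theorem (its Theorem 2, prepared by Theorem 1 and applied in Theorem 3) says that observationally equivalent coefficients are positive affine transformations of one another. The proof there writes each rival coefficient as a function of three true ones and differentiates. Gao (2020) had obtained identification in a larger model, with covariates, by an inductive "in-fill and out-expansion" construction that is adapted separately to bounded support. A third route is the classical solution of Jensen's functional equation, by induction over dyadic rationals and a density argument (Aczél, 1966).

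My proof replaces all these steps by the inequality $2\sup|u|\le\sup|u|$. It invokes no outside result and covers all three theorems. It makes explicit two conditions that the original proof uses tacitly: the support is an interval and $F$ is invertible. Without either, the theorem is false.

Stephan also asserts that the normalised coefficients can be estimated as well as if $F$ were known. The argument given for this has a gap (Section 4.2), and I do not prove the assertion for the kernel estimator. I prove it, under Assumption 3 below, for an estimator that carries out the identification proof on the data. Under Stephan's degree-based minimax (DBMM) normalisation, the assertion needs a correction: equivalence with the known-$F$ estimator holds, but neither estimator converges at rate $\sqrt N$.

The ingredients have precedents. Cancelling fixed effects among four agents is familiar from Graham (2017), and recovering the scale by repeated comparisons is the idea of Gao (2020). Doubling as a means of controlling approximate solutions goes back to Hyers (1941). Kominek (1989) treats approximate solutions of Jensen's equation on restricted domains, and I regard the supremum form of the device as folklore. Sorting by degree and averaging over blocks follows Chan and Airoldi (2014). Chatterjee and Mukherjee (2016) estimate the linking probabilities with unknown $F$ at the known-$F$ rate, up to logarithms. Yan and Xu (2013) prove asymptotic normality of the coefficients for logistic errors.

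Section 2 states the model, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 introduce the estimator and the normalisations. Sections 6 and 7 give the limit theory, and Section 8 concludes. Two lemmas needed only for estimation are proved in the Appendix.

## 2 Model and Assumptions

**Assumption 1: The Sample and the Population**

- 1.1 The coefficients $\eta_1,\dots,\eta_N$ are independent draws from a density $f_\eta$.
- 1.2 The support of $f_\eta$ is a compact interval $I$, of length $|I|$.

**Assumption 2: The Network and the Noise Component**

- 2.1 The observed links $g_{ij}=g_{ji}$ are binary, with $g_{ii}=0$. Given the coefficients, they are independent across pairs, and $\Pr(g_{ij}=1\mid\eta)=F(\eta_i+\eta_j)$.
- 2.2 The error CDF $F$ is continuous, and strictly increasing on $\{0<F<1\}$.
- 2.3 On $I+I$, $0<F<1$.

**Assumption 3: Regularity (not used for identification)**

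- 3.1 On $I$, $f_\eta$ lies between two positive constants.
- 3.2 On a neighbourhood of $I+I$, $F$ has a positive Lipschitz derivative $f$.

Assumption 3 goes beyond Stephan's numbered assumptions. It takes the place of the lower bound on the index density and the four derivatives used in that paper's appendix.

## 3 Identification

**Definition 1.** A CDF $F_1$ satisfying Assumption 2.2 is *observationally equivalent* to $F$ if every sample $\eta\in I^N$ admits a vector $\zeta\in\mathbb R^N$ such that

$$F_1(\zeta_i+\zeta_j)=F(\eta_i+\eta_j)\qquad\text{for all } i\ne j. \tag{1}$$

The rival vector $\zeta$ may depend on the whole sample in any way.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\ge4$. Then $F_1$ is observationally equivalent to $F$ if and only if there are constants $a>0$ and $b$ such that $F_1(av+2b)=F(v)$ on $I+I$. In that case (1) holds exactly when $\zeta_i=a\eta_i+b$ for all $i$.*

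**Proof.** Sufficiency follows by substitution. For necessity, change units so that $I=[0,1]$. The function $H=F_1^{-1}\circ F$ is strictly increasing on $[0,2]$, hence bounded, and (1) reads $\zeta_i+\zeta_j=H(\eta_i+\eta_j)$.

Take a sample that begins with $(x,x,y,y)$. Since $(\zeta_1+\zeta_2)+(\zeta_3+\zeta_4)=(\zeta_1+\zeta_3)+(\zeta_2+\zeta_4)$,

$$H(2x)+H(2y)=2H(x+y). \tag{2}$$

Let $av+2b$ be the line that agrees with $H$ at $0$ and $2$, so that $a>0$. The difference $u(v)=H(v)-av-2b$ also satisfies (2), and it vanishes at $0$ and $2$. Choosing $y=0$ or $y=1$ gives

$$2u(v)=u(2v)\quad(0\le v\le1),\qquad 2u(v)=u(2v-2)\quad(1\le v\le2).$$

Hence $2\sup|u|\le\sup|u|$, and $u=0$. Finally, for distinct $i,j,k$,

$$2\zeta_i=H(\eta_i+\eta_j)+H(\eta_i+\eta_k)-H(\eta_j+\eta_k)=2(a\eta_i+b).\qquad\blacksquare$$

This proves Theorem 2 and Corollary 2 of Stephan (2024). The last display also contains that paper's Theorem 1.

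**Weaker definitions.** Suppose that (1) is required only for almost every sample, and that $F_1$ is an arbitrary CDF. The conclusion $\zeta=a\eta+b$ still holds almost surely.

To see this, let $F_1^{-1}$ be the left-continuous quantile function. Almost every sample avoids the countably many levels at which $F_1$ is flat, so $\zeta_i+\zeta_j=H(\eta_i+\eta_j)$ almost surely. Approaching $(x,x,y,y)$ from below gives (2) for $x,y\in(0,1]$. The argument above then shows that $H$ is affine on every $[\delta,2]$ with $\delta>0$. Its slope is positive because the linking probabilities are not constant.

**The two tacit conditions.** If $F$ is constant on $I+I$, the network carries no information about $\eta$.

For a disconnected support, take $[0,1]\cup[10,11]$ and logistic $F$. Add one to every coefficient in the upper cluster. Choose an increasing diffeomorphism $H$ of $\mathbb R$ that equals $v$, $v+1$ and $v+2$ on $[0,2]$, $[10,12]$ and $[20,22]$, respectively. Then $F_1=F\circ H^{-1}$ reproduces every linking probability, although the change of coefficients is not affine.

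## 4 Estimation

### 4.1 The Estimator

The doubling step has a direct meaning when $I=[0,1]$. Two agents of type $x$ link exactly as often as an agent of some extreme type $\beta\in\{0,1\}$ links with one of some type $x'$, where $2x=\beta+x'$. So $\beta$ is the first binary digit of $x$, and repeating the comparison with $x'$ yields the next. The estimator reads off these digits.

Let $d_i=(N-1)^{-1}\sum_jg_{ij}$. Let $\underline i$ and $\overline i$ be agents with the smallest degree $s_0$ and the largest degree $s_1$.

**Step 1: linking probabilities.** Sort the agents by degree and cut the list into $K=\lceil N^{2/7}\rceil$ consecutive groups $A_1,\dots,A_K$, whose sizes differ by at most one. Let $\bar d_k$ be the mean degree in $A_k$, and let $\bar g_{kl}$ be the mean of $g_{ij}$ over $A_k\times A_l$.

Define $\hat P$ on $[s_0,s_1]^2$ by bilinear interpolation of the values $\bar g_{kl}$ at the knots $(\bar d_k,\bar d_l)$, continuing the outermost pieces to the boundary. The knots are distinct with probability tending to one (Section 9.1). If they are not, define the estimator arbitrarily.

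**Step 2: digits.** For $s\in[s_0,s_1]$, let $(\beta(s),\tau(s))$ minimise

$$|\hat P(s,s)-\hat P(s_\beta,t)|\quad\text{over }(\beta,t)\in\{0,1\}\times[s_0,s_1]. \tag{3}$$

Choose $(0,s_0)$ at $s_0$, $(1,s_1)$ at $s_1$, and the lexicographically first minimiser elsewhere. With $\tau^r$ denoting the $r$-th iterate, set

$$\hat\theta(s)=\sum_{r\ge0}2^{-r-1}\beta(\tau^r(s)),\qquad \hat\eta_i=\hat\theta(d_i).$$

Then $0\le\hat\theta\le1$, $\hat\eta_{\underline i}=0$, $\hat\eta_{\overline i}=1$, and

$$2\hat\theta(s)=\beta(s)+\hat\theta(\tau(s)). \tag{4}$$

### 4.2 The Difficulty With the Kernel Estimator

Stephan matches observed and fitted degrees, using a kernel regression $\hat F(x,v)$ of the links on the candidate indices $x_i+x_j$. Lemma 1 of that paper asserts that $\hat F(x,v)\to F(v)$ for every candidate vector $x$ in the search set, and the limit theory rests on it.

However, shifting all coefficients by $b$ gives $\hat F(x+b,v+2b)=\hat F(x,v)$ identically, whereas in general $F(v+2b)\ne F(v)$. The lemma therefore fails as stated. I leave open whether the exact minimiser of the kernel criterion is consistent.

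## 5 Normalisation or Standardisation

For a vector $x$ with sample mean $\bar x$ and standard deviation $\operatorname{sd}(x)$, put

$$T_{jk}(x)_i=\frac{x_i-x_j}{x_k-x_j},\qquad S(x)_i=\frac{x_i-\bar x}{\operatorname{sd}(x)}.$$

The DBMM normalisation is $T=T_{\underline i\,\overline i}$. All these maps are invariant under positive affine transformations. Theorem 1 therefore gives the following, which includes Stephan's Theorem 3.

**Corollary 1.** *In the setting of Theorem 1, observationally equivalent coefficients satisfy $T_{jk}(\zeta)=T_{jk}(\eta)$ and $S(\zeta)=S(\eta)$ whenever the denominators are nonzero.*

## 6 Consistency and Asymptotic Normality

From now on Assumptions 1–3 hold. I condition on the sequence $\eta_1,\eta_2,\dots$, and all statements hold for almost every such sequence. Orders of vectors refer to the maximum norm. Write

$$\rho=\sqrt{(\log N)/N},\qquad\varepsilon=N^{-4/7}\log N,$$

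so that $\rho^2=o(\varepsilon)$ and $\varepsilon=o(N^{-1/2})$.

In the proofs, I continue $F$ along its tangents outside a compact interval that is a neighbourhood of $I+I$. This leaves the data unchanged. It makes $f$ Lipschitz on $\mathbb R$, with $0<c\le f\le C$.

Let $e_{ij}=g_{ij}-F(\eta_i+\eta_j)$ for $i\ne j$, and $e_{ii}=0$. I use Hoeffding's (1963) inequality with a union bound, in the following form.

**(H)** If each of $J$ sums $\sum_{i<j}\lambda_{ij}e_{ij}$ has nonrandom weights with $\sum\lambda_{ij}^2\le\Lambda$, then with probability at least $1-2/J$ all of them are at most $\sqrt{\Lambda\log J}$ in absolute value.

A researcher who knew $F$ would solve $m(x)=0$, where

$$m_i(x)=d_i-\frac1{N-1}\sum_{j\ne i}F(x_i+x_j).$$

Let $M$ be the Jacobian of $m$ at $\eta$, and define

$$D(x)=\frac1N\sum_jF(x+\eta_j),\qquad P(s,t)=F\big(D^{-1}(s)+D^{-1}(t)\big),\qquad z_i=\frac{m_i(\eta)}{D'(\eta_i)}.$$

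The first derivatives of $D$, $D^{-1}$ and $P$ are bounded and Lipschitz, uniformly in $N$. We have $d_i=D(\eta_i)+m_i(\eta)+O(1/N)$, and $m(\eta)=O_p(\rho)$ by (H). Consequently, uniformly in $i$,

$$D^{-1}(d_i)=\eta_i+z_i+O_p(\rho^2),\qquad z_i=O_p(\rho). \tag{5}$$

**Lemma 1.** $\sup_{[s_0,s_1]^2}|\hat P-P|=O_p(\varepsilon)$.

**Lemma 2.** *With probability tending to one, $m$ has a unique zero $\eta^*$. Both $\eta^*-\eta$ and $-M^{-1}m(\eta)$ equal $z+O_p(\rho^2)$.*

### 6.1 Consistency

**Theorem 2.** *The estimator satisfies $\hat\eta=T(\eta^*)+O_p(\varepsilon)$. It thus agrees with the normalised known-$F$ estimator up to $o_p(N^{-1/2})$, for all agents simultaneously. In particular, $\hat\eta-T(\eta)=O_p(\rho)$.*

**Proof.** Put $\Delta=D^{-1}(s_1)-D^{-1}(s_0)$, which tends in probability to $|I|$ by (5). The function $\theta(s)=(D^{-1}(s)-D^{-1}(s_0))/\Delta$ maps $[s_0,s_1]$ onto $[0,1]$, and

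$$P(s,t)=F\big(2D^{-1}(s_0)+\Delta(\theta(s)+\theta(t))\big).$$

For each $s$, some pair $(\beta,t)$ solves $2\theta(s)=\beta+\theta(t)$, and hence $P(s,s)=P(s_\beta,t)$. With $\delta=\sup|\hat P-P|$, the minimum in (3) is therefore at most $2\delta$. It follows that $|P(s,s)-P(s_{\beta(s)},\tau(s))|\le4\delta$. Since $f\ge c$,

$$|2\theta(s)-\beta(s)-\theta(\tau(s))|\le\frac{4\delta}{c\Delta}.$$

Comparing with (4) gives the inequality of Theorem 1, now with an error term:

$$2\sup|\hat\theta-\theta|\le\sup|\hat\theta-\theta|+\frac{4\delta}{c\Delta}.$$

By Lemma 1, $\hat\eta_i=\theta(d_i)+O_p(\varepsilon)$. By (5) and Lemma 2, $\theta(d_i)=T(\eta^*)_i+O_p(\rho^2)$ and $T(\eta^*)=T(\eta)+O_p(\rho)$. $\blacksquare$

### 6.2 Asymptotic Normality

Let $\omega^2$ be the variance of the density $f_\eta$, and let

$$\sigma^2(x)=\frac{\int F(x+y)\,(1-F(x+y))\,f_\eta(y)\,dy}{\left(\int f(x+y)f_\eta(y)\,dy\right)^2}.$$

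Let $Z_1,Z_2,\dots$ be independent, with $Z_i\sim\mathcal N(0,\sigma^2(\eta_i))$.

**Theorem 3.** *The standardised estimates satisfy*

$$S(\hat\eta)-S(\eta)=-\big(\operatorname{sd}(\eta)M\big)^{-1}m(\eta)+O_p(\varepsilon). \tag{6}$$

*Jointly over any fixed finite set of agents, and with $t_i=T_{12}(\eta)_i$,*

$$\sqrt{N-1}\,\big(S(\hat\eta)_i-S(\eta)_i\big)\xrightarrow{d}\frac{Z_i}{\omega},$$

$$\sqrt{N-1}\,\big(T_{12}(\hat\eta)_i-t_i\big)\xrightarrow{d}\frac{Z_i-(1-t_i)Z_1-t_iZ_2}{\eta_2-\eta_1}.$$

*The same statements hold with $\eta^*$ in place of $\hat\eta$.*

The leading term in (6) is the known-$F$ GMM expansion in standardised units. Its covariance matrix is the sandwich in Section 6.2 of Stephan (2024).

**Proof.** By Theorem 2 and Lemma 2, $\hat\eta$ is within $O_p(\varepsilon)$ of a positive affine image of $\eta+z$, with slope tending to $1/|I|$. Inside $S$ and $T_{12}$, both $\hat\eta$ and $\eta^*$ can therefore be replaced by $\eta+z$, at a cost of $O_p(\varepsilon)$.

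The averages of $z_i$ and of $\eta_iz_i$ are sums of the $e_{ij}$ with weights $O(N^{-2})$, so they are $O_p(1/N)$. Hence the sample mean and variance of $\eta+z$ differ from those of $\eta$ by $O_p(\rho^2)$. Expanding the two ratios gives

$$S(\eta+z)-S(\eta)=\frac{z}{\operatorname{sd}(\eta)}+O_p(\rho^2),$$

$$T_{12}(\eta+z)_i-t_i=\frac{z_i-(1-t_i)z_1-t_iz_2}{\eta_2-\eta_1}+O_p(\rho^2).$$

Lemma 2 now yields (6).

Take a fixed number of distinct agents, chosen without reference to the links. Dropping the links among them changes their $z_i$ by $O(1/N)$ and leaves independent sums of bounded independent terms. The sample averages in $D'(x)$ and in the variances of these sums converge, uniformly on $I$, to the two integrals in $\sigma^2(x)$. By Lindeberg's theorem, for these agents,

$$\big(\sqrt{N-1}\,z_i/\sigma(\eta_i)\big)_i\ \text{ tends to a vector of independent standard normals.} \tag{7}$$

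Since $\operatorname{sd}(\eta)\to\omega$, both limits follow. $\blacksquare$

## 7 DBMM Normalisation Versus Standardisation

Theorem 3 does not extend to the DBMM anchors, because the agents with extreme degrees are selected for their extreme noise.

**Proposition 1.** *Let $w=T(\eta^*)-T(\eta)$ or $w=\hat\eta-T(\eta)$. Then $\sqrt N\,|w_1-w_2|\to\infty$ in probability.*

**Proof.** Fix $r$. By Assumption 3.1 and the Borel–Cantelli lemma, for all large $N$ there are $r$ agents within $N^{-3/4}$ of each endpoint of $I$. By (5), $\Delta-|I|$ is at least the largest $z_i$ in the upper set minus the smallest $z_i$ in the lower set, up to $o_p(N^{-1/2})$. Since $r$ is arbitrary, (7) gives $\sqrt N(\Delta-|I|)\to\infty$ in probability.

The denominator $\Delta_0=\eta_{\overline i}-\eta_{\underline i}$ of $T(\eta)$ also tends to $|I|$, but never exceeds it. The claim follows from

$$w_1-w_2=(\eta_1-\eta_2)(\Delta^{-1}-\Delta_0^{-1})+O_p(N^{-1/2}).\qquad\blacksquare$$

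## 8 Conclusion

Identification up to location and scale follows from one identity among four agents and one comparison of suprema. With an error term, the same comparison shows that an explicit estimator matches the known-$F$ estimator to first order. For inference on individual coefficients, its output should be standardised or anchored at prespecified agents.

## 9 Appendix

### 9.1 Convergence of the Estimated Probabilities

**Proof of Lemma 1.** Put $n=N/K$, which is of order $N^{5/7}$. For this proof, label the agents so that $\eta_1<\dots<\eta_N$.

*Sorting.* Let $F_\eta$ be the CDF of $f_\eta$. The function $\gamma=D\circ F_\eta^{-1}$ is increasing and bi-Lipschitz on $[0,1]$, uniformly in $N$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical CDF is further than $\rho$ from $F_\eta$ in supremum norm with probability at most $2e^{-2N\rho^2}=2N^{-2}$. For almost every sequence, this happens only finitely often. Hence, by (H), on an event of probability tending to one,

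$$D(\eta_i)=\gamma(i/N)+O(\rho),\qquad d_i=\gamma(i/N)+O(\rho)\qquad\text{for all } i.$$

On this event, $d_i<d_j$ whenever $j>i+R$, for a nonrandom integer $R$ of order $N\rho=o(n)$. So the degree rank of agent $i$ is within $R$ of $i$. Since $\rho=o(1/K)$, three facts follow.

1. Within each group, the values $D(\eta_i)$ vary by $O(1/K)$.
2. The gaps $\bar d_{k+1}-\bar d_k$ are of exact order $1/K$, and the outer knots are within $O(1/K)$ of $s_0$ and $s_1$.
3. Each $A_k$ differs in at most $4R$ elements from the nonrandom set $B_k$ of ranks that it occupies.

*Noise.* Write $e(A,A')=\sum_{i\in A,\,j\in A'}e_{ij}$. By (H), $\max_{k,l}|e(B_k,B_l)|=O_p(n\sqrt{\log N})$.

Suppose that $A$ and $A'$ differ from $B_k$ and $B_l$ in at most $4R$ elements each. Then $e(A,A')-e(B_k,B_l)$ involves $O(Rn)$ links, with bounded weights. There are at most $K^2(N+1)^{8R}$ such choices of $(k,l,A,A')$. Applying (H) to all of them covers the data-dependent groups, by fact 3, and gives

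$$\max_{k,l}\frac{|e(A_k,A_l)|}{n^2}=O_p\left(\frac{\sqrt{\log N}}{n}+\frac{R\sqrt{\log N}}{n^{3/2}}\right)=O_p(\varepsilon). \tag{8}$$

*Smoothing.* Let $\mu_k$ be the mean of $D(\eta_i)$ over $A_k$. By (8),

$$\bar d_k=\mu_k+\frac{\sum_le(A_k,A_l)}{|A_k|(N-1)}+O(1/N)=\mu_k+O_p(\varepsilon).$$

Next, expand $F(\eta_i+\eta_j)=P(D(\eta_i),D(\eta_j))$ around $(\mu_k,\mu_l)$ and average over $A_k\times A_l$. The linear terms cancel. The remainder is $O(K^{-2})$ by fact 1, and the missing self-links contribute $O(1/n)$. Together with (8), this gives, uniformly in $k$ and $l$,

$$\bar g_{kl}=P(\mu_k,\mu_l)+O_p(\varepsilon)=P(\bar d_k,\bar d_l)+O_p(\varepsilon).$$

By fact 2, $\hat P(s,t)$ combines four knots within $O(1/K)$ of $(s,t)$, with bounded weights. These weights reproduce affine functions, so the interpolation error for $P$ is $O(K^{-2})=O(\varepsilon)$. $\blacksquare$

### 9.2 The Estimator With Known Error Distribution

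**Proof of Lemma 2.** Consider any matrix $W$ of the form

$$(Wx)_i=\frac1{N-1}\sum_{j\ne i}w_{ij}(x_i+x_j),\qquad w_{ij}=w_{ji}\in[c,C].$$

It satisfies

$$x'Wx=\frac1{N-1}\sum_{i<j}w_{ij}(x_i+x_j)^2\ge\frac c2\|x\|_2^2,$$

so $\|x\|_2\le(2/c)\sqrt N\,\|Wx\|_\infty$. Row $i$ gives $c|x_i|\le\|Wx\|_\infty+C\sqrt N\,\|x\|_2/(N-1)$. Therefore, for a constant $C'$,

$$\|x\|_\infty\le C'\|Wx\|_\infty. \tag{9}$$

The Jacobian of $-m$ has this form at every point. So $-m$ is the gradient of a strongly convex function and has a zero $\eta^*$. The mean value theorem, applied to each pair, also gives $m(x)-m(y)=W(y-x)$ for a matrix $W$ of this form.

By the definition of $z$,

$$(m(\eta)+Mz)_i=-\frac1{N-1}\sum_{j\ne i}f(\eta_i+\eta_j)z_j+O(1/N).$$

The first term on the right is a sum of the errors with weights $O(N^{-2})$. Hence $m(\eta)+Mz=O_p(\rho^2)$ by (H). Since $f$ is Lipschitz, also $m(\eta+z)=O_p(\rho^2)$. Applying (9) to $z+M^{-1}m(\eta)$ and to $\eta^*-\eta-z$ proves both expansions.

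It remains to undo the continuation of $F$. Because $\eta^*-\eta=o_p(1)$, the vector $\eta^*$ solves the original equations with probability tending to one. Any other solution $y$ satisfies $(y-\eta^*)'(m(\eta^*)-m(y))=0$, that is,

$$\sum_{i<j}\big(F(y_i+y_j)-F(\eta_i^*+\eta_j^*)\big)\big(y_i+y_j-\eta_i^*-\eta_j^*\big)=0.$$

The original $F$ is nondecreasing, and strictly increasing near each $\eta_i^*+\eta_j^*$. All pair sums therefore agree, and $y=\eta^*$. $\blacksquare$
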